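\documentclass[oneside,11pt]{article}

\usepackage{times,url}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\pf}{\par\medskip\noindent\upshape\textbf{Proof:}\ \ }

\begin{document}

\title{Sign Stable Projections, Random Angles and Short Proofs of the Collision Probability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
{\em Sign stable random projections} reduce a data vector to one bit per projection. For nonnegative data and $0<\alpha\leq2$, Li, Samorodnitsky and Hopcroft proved that the bits of two vectors differ with probability $P_\alpha\leq\frac1\pi\cos^{-1}\rho_\alpha$, where $\rho_\alpha$ is an explicit similarity. We give a shorter proof, which needs only the Laplace transform of a positive stable variable. There is a random angle $\theta$ such that $\pi P_\alpha$ is the mean of $\theta$ and $\rho_\alpha$ is the geometric mean of $\cos\theta$. The bound is then the concavity of $\log\cos$. For $\alpha=1$ and binary data, the same authors showed that a function of the chi-square ($\chi^2$) similarity approximates $P_1$ to within $0.0192$. We reprove this result as well, replacing their two-variable analysis of critical points by a concavity argument.
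\end{abstract}

\section{Introduction}

Search and learning with high-dimensional data often rely on short random sketches that preserve some notion of {\em similarity}. For $0<\alpha\leq2$ and $w\in\mathbb{R}^D$, write $\|w\|_\alpha=(\sum_{i=1}^D|w_i|^\alpha)^{1/\alpha}$. For nonzero vectors $u,v\in\mathbb{R}^D$ with nonnegative entries, we will meet two similarities:
\begin{align}\label{eqn_rho}
\rho_\alpha=\left(\frac{\sum_{i=1}^D u_i^{\alpha/2}v_i^{\alpha/2}}{\sqrt{\sum_{i=1}^Du_i^\alpha\sum_{i=1}^D v_i^\alpha}}\right)^{2/\alpha},\hspace{0.4in}
\rho_{\chi^2}=\sum_{i=1}^D\frac{2u_iv_i}{u_i+v_i}.
\end{align}
In the second one, each vector is first scaled to have sum 1, and $0/0$ is read as $0$.

\subsection{Sign Stable Random Projections}

Let $r_1,\dots,r_D$ be i.i.d.\ with characteristic function $e^{-|t|^\alpha}$. A stable random projection~\cite{Indyk} maps $u$ and $v$ to $x=\sum_i u_ir_i$ and $y=\sum_i v_ir_i$. Li, Samorodnitsky and Hopcroft~\cite{LSH} proposed keeping the signs alone. As they do, we call
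\begin{align}\notag
P_\alpha=\Prob\left(\sign(x)\neq\sign(y)\right)
\end{align}
the {\em collision probability}. The Gaussian case $P_2=\frac1\pi\cos^{-1}\rho_2$ is Sheppard's formula~\cite{Sheppard}, familiar from hyperplane rounding~\cite{GW} and hashing~\cite{Charikar}. The main theorem of~\cite{LSH} represents $P_\alpha$ as an expectation and bounds it by $\frac1\pi\cos^{-1}\rho_\alpha$. The method was later tested on many datasets in~\cite{Li15}, but we know of no other proof of the bound.

\subsection{The Advantages of the New Proofs}

Two ideas in our proof of the bound come from~\cite{LSH}: conditioning on positive stable weights, which appear in the statement of the theorem, and taking logarithms so that a common constant cancels. The simplifications are the following.
\begin{enumerate}
\item {\em One inequality.} The proof in~\cite{LSH} passes through the mean of a random correlation, with one application of Jensen's inequality to reach it and another to estimate it. We work with the angle. Both $P_\alpha$ and $\rho_\alpha$ are exact averages over it, and one inequality compares them.

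\item {\em One fact about stable laws.} The proof in~\cite{LSH} quotes a factorization theorem for stable variables, uses the rule for sums of skewed stable variables to introduce three dependent auxiliary variables, and relies on their logarithms being integrable. We use only a Laplace transform. One line of computation replaces the sum rule and also proves the integrability.

\item {\em No two-variable calculus for binary data.} The error bound $0.0192$ is obtained in~\cite{LSH} from a table of integrals, derivatives up to third order, and a plot. We observe that the collision probability is concave in its two parameters, which locates both extremes at once.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec_bound} and Appendix~\ref{app_bound} contain the whole proof of the main theorem. Section~\ref{sec_binary} and Appendix~\ref{app_Z} treat the separate result on binary data. Section~\ref{sec_conclusion} is a brief conclusion.

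\section{A Random Angle and the Collision Probability Bound}\label{sec_bound}

Let $T_1,\dots,T_D$ be i.i.d.\ strictly positive random variables with
\begin{align}\label{eqn_Laplace}
E\left(e^{-\lambda T_i}\right)=e^{-\lambda^{\alpha/2}},\hspace{0.3in}\lambda\geq0.
\end{align}
For $\alpha<2$ this is the positive stable law~\cite[Proposition 1.2.12]{ST}, written $S(\alpha/2,1,\cos\frac{\pi\alpha}{4})$ in~\cite{LSH}. For $\alpha=2$ it means $T_i=1$. The weights define a random Euclidean norm $\|w\|_T=(\sum_i w_i^2T_i)^{1/2}$. Multiplying (\ref{eqn_Laplace}) over the coordinates gives
\begin{align}\label{eqn_key}
E\left(e^{-\|w\|_T^2}\right)=e^{-\|w\|_\alpha^\alpha},\hspace{0.3in}w\in\mathbb{R}^D.
\end{align}

\subsection{Collision Probability Bound}

\begin{theorem}[{\cite[Theorem 1]{LSH}}]\label{thm_bound}
For $0<\alpha\leq2$ and nonzero $u,v\in\mathbb{R}^D$ with nonnegative entries,
\begin{align}\notag
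P_\alpha=E\left(\frac1\pi\cos^{-1}\frac{\sum_{i=1}^Du_iv_iT_i}{\sqrt{\sum_{i=1}^Du_i^2T_i\sum_{i=1}^Dv_i^2T_i}}\right)\leq\frac1\pi\cos^{-1}\rho_\alpha.
\end{align}
\pf Given in Appendix~\ref{app_bound}.\hfill$\Box$
\end{theorem}

The proof uses the fact that $\|w\|_\alpha$ is, up to a constant factor, the geometric mean of $\|w\|_T$.

\begin{lemma}\label{lem_log}
There is a constant $\kappa_\alpha$ such that, for every $w\neq0$, the variable $\log\|w\|_T$ is integrable and
\begin{align}\notag
E\log\|w\|_T=\log\|w\|_\alpha+\kappa_\alpha.
\end{align}
\pf Let $\xi$ be a standard exponential variable independent of the $T_i$. By (\ref{eqn_key}), for $s>0$,
\begin{align}\notag
\Prob\left(\frac{\xi^{1/2}}{\|w\|_T}>s\right)=E\left(e^{-\|sw\|_T^2}\right)=e^{-\|sw\|_\alpha^\alpha}=\Prob\left(\frac{\xi^{1/\alpha}}{\|w\|_\alpha}>s\right).
\end{align}
The two ratios thus have the same law. Since $\log\xi$ is integrable, taking logarithms proves the lemma with $\kappa_\alpha=(\frac12-\frac1\alpha)E\log\xi$.\hfill$\Box$
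\end{lemma}

Dividing an exponential variable by a positive stable one is a classical device; see Shanbhag and Sreehari~\cite{SS}. Geometric means of Euclidean norms were studied in general by Kalton, Koldobsky, Yaskin and Yaskina~\cite{KKYY}.

\subsection{The Gap in the Bound}

Let $\theta$ be the angle between $u$ and $v$ in the norm $\|\cdot\|_T$. When $\rho_\alpha>0$, Appendix~\ref{app_bound} shows that
\begin{align}\notag
\pi P_\alpha=E(\theta),\hspace{0.5in}\log\rho_\alpha=E(\log\cos\theta).
\end{align}
So the gap in Theorem~\ref{thm_bound} is due only to the fluctuations of $\theta$. In fact $\log\cos s+s^2/2$ is concave on $[0,\pi/2)$, its second derivative being $-\tan^2s$. Jensen's inequality for this function gives the sharper bound $\cos(\pi P_\alpha)\geq\rho_\alpha\,e^{\mathrm{Var}(\theta)/2}$.

\section{$\alpha=1$ and the Chi-Square Approximation}\label{sec_binary}

For Cauchy projections, \cite{LSH} proposed approximating $P_1$ by
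\begin{align}\notag
P_{\chi^2(2)}=\frac12-\frac{2}{\pi^2}\int_0^{\pi/2}\tan^{-1}\left(\frac{\rho_{\chi^2}}{2-2\rho_{\chi^2}}\tan\phi\right)d\phi.
\end{align}
Here and below, $\tan^{-1}(z/0)=\pi/2$ for $z>0$.

\subsection{An Exact Formula}

The next lemma is a case of a formula of Molchanov~\cite[Corollary 6.12]{Molchanov}, in the logarithmic form used by Forsstr\"om and Steif~\cite{FS}. We include a direct proof.

\begin{lemma}\label{lem_exact}
For nonzero $u,v\in\mathbb{R}^D$,
\begin{align}\notag
P_1=\frac12-\frac1{\pi^2}\int_0^\infty\log\frac{\|u+sv\|_1}{\|u-sv\|_1}\,\frac{ds}{s}.
\end{align}
\pf For real $x,y\neq0$, rescaling $s$ and using the symmetry $s\mapsto1/s$ gives
\begin{align}\notag
\int_0^\infty\log\left|\frac{x+sy}{x-sy}\right|\frac{ds}{s}=2\,\sign(xy)\int_0^1\log\frac{1+s}{1-s}\,\frac{ds}{s}=\frac{\pi^2}{2}\,\sign(xy).
\end{align}
Now let $x,y$ be the projections. The first integrand has one sign as a function of $s$, so its absolute integral is $\pi^2/2$ and Fubini's theorem applies. The variables $x\pm sy$ are Cauchy with scales $\|u\pm sv\|_1$, so $E\log|x\pm sy|=\log\|u\pm sv\|_1$. Finally, $E(\sign(xy))=1-2P_1$.\hfill$\Box$
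\end{lemma}

\subsection{Binary Data}

Let $u,v\in\{0,1\}^D$ be nonzero; normalizing them would not affect the signs. Let $a$, $b$, $c$ count the coordinates where $(u_i,v_i)$ is $(1,0)$, $(0,1)$, $(1,1)$, respectively. Then $\rho_{\chi^2}/(2-2\rho_{\chi^2})=c/(a+b)$. If $c=0$, then $P_1=P_{\chi^2(2)}=1/2$, so assume $c>0$.

Since $\|u\pm sv\|_1=a+bs+c|1\pm s|$, Lemma~\ref{lem_exact} gives $P_1=Q(a/c,b/c)$, where
\begin{align}\label{eqn_Q}
Q(t_1,t_2)=\frac12-\frac1{\pi^2}\int_0^\infty\log\left(1+\frac{2\min(1,s)}{t_1+t_2s+|1-s|}\right)\frac{ds}{s}.
\end{align}
By the same lemma, for all real $t_1,t_2\geq0$ this is the collision probability of $(t_1,0,1)$ and $(0,t_2,1)$. Given $r_3$, the signs of $t_1r_1+r_3$ and $t_2r_2+r_3$ are independent, with means $\frac2\pi\sign(r_3)\tan^{-1}(|r_3|/t_j)$. Hence, as in~\cite[Theorem 2]{LSH},
\begin{align}\label{eqn_Q2}
Q(t_1,t_2)=\frac12-\frac2{\pi^2}E\left(\tan^{-1}\frac{|r_3|}{t_1}\,\tan^{-1}\frac{|r_3|}{t_2}\right).
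\end{align}
As $\tan^{-1}|r_3|$ is uniform on $(0,\pi/2)$, this shows that $P_{\chi^2(2)}=Q((a+b)/c,0)$.

\begin{theorem}\label{thm_binary}
Let $Z(t)=Q(t,t)-Q(2t,0)$. For binary data with $c>0$,
\begin{align}\notag
0\leq P_1-P_{\chi^2(2)}\leq Z\left(\frac{a+b}{2c}\right).
\end{align}
\pf For $k\geq0$, the function $z\mapsto\log(1+k/z)$ is convex on $z>0$, so $Q$ is concave by (\ref{eqn_Q}). It is symmetric by (\ref{eqn_Q2}). On the segment $t_1+t_2=(a+b)/c$ it is therefore smallest at the endpoints and largest at the midpoint.\hfill$\Box$
\end{theorem}

It remains to maximize a function of one variable. Theorem~\ref{thm_binary} and the next lemma together give~\cite[Lemma 6]{LSH}.

\begin{lemma}\label{lem_Z}
The function
\begin{align}\notag
h(t)=\frac{1}{t^2-1}\log\frac{2t}{1+t}-\frac{\log(2t)}{4t^2-1},
\end{align}
extended continuously to $t=1/2$ and $t=1$, has exactly one positive zero $t^*$. This zero lies in $(2.77,2.78)$, and $\max_{t\geq0}Z(t)=Z(t^*)\approx0.01919<0.0192$.
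\pf Given in Appendix~\ref{app_Z}.\hfill$\Box$
\end{lemma}

\section{Conclusion}\label{sec_conclusion}

Both guarantees of~\cite{LSH} for sign stable projections follow from an exact formula and a concave function. For general $\alpha$, the formula describes a random angle and the function is $\log\cos$. For binary data and $\alpha=1$, the collision probability is itself concave. At a fixed $\chi^2$ similarity, it is smallest when one support contains the other and largest when the two supports have equal size.

\appendix

\section{Proof of Theorem~\ref{thm_bound}}\label{app_bound}

Let $\theta\in[0,\pi/2]$ be the angle between $\tilde u=(\sqrt{T_i}\,u_i)_i$ and $\tilde v=(\sqrt{T_i}\,v_i)_i$. The theorem states that $\pi P_\alpha=E(\theta)\leq\cos^{-1}\rho_\alpha$.

\medskip\noindent\textbf{The equality.}\ \ Let $g$ have i.i.d.\ $N(0,2)$ entries, independent of the $T_i$. The two sides of (\ref{eqn_key}) are the characteristic functions of $(\sqrt{T_i}\,g_i)_i$ and $(r_i)_i$. We may therefore take $x=\langle g,\tilde u\rangle$ and $y=\langle g,\tilde v\rangle$. Condition on the $T_i$. If $\theta=0$, the signs agree. Otherwise the component of $g$ in the plane of $\tilde u,\tilde v$ has a uniform direction, and the signs differ on two opposite sectors of angle $\theta$. Thus $P_\alpha=E(\theta)/\pi$.

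\medskip\noindent\textbf{The inequality.}\ \ Put $m_i=\sqrt{u_iv_i}$. If $m=0$, both sides are $\pi/2$. Otherwise $\theta<\pi/2$, and by definition
\begin{align}\notag
\cos\theta=\frac{\|m\|_T^2}{\|u\|_T\|v\|_T},\hspace{0.5in}\rho_\alpha=\frac{\|m\|_\alpha^2}{\|u\|_\alpha\|v\|_\alpha}.
\end{align}
Apply Lemma~\ref{lem_log} to $m$, $u$ and $v$; the constant $\kappa_\alpha$ cancels. Since $\log\cos$ is concave on $[0,\pi/2)$,
\begin{align}\notag
\log\rho_\alpha=E(\log\cos\theta)\leq\log\cos E(\theta),
\end{align}
that is, $E(\theta)\leq\cos^{-1}\rho_\alpha$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem_Z}}\label{app_Z}

Let $L(q)=\int_0^1\log(1+qs)\,ds/s$, so that $L'(q)=\log(1+q)/q$. Split the integral in (\ref{eqn_Q}) at $s=1$ and substitute $1/s$ for $s$ in the second part. The integral becomes
\begin{align}\label{eqn_L}
L\left(\frac{t_2+1}{t_1+1}\right)-L\left(\frac{t_2-1}{t_1+1}\right)+L\left(\frac{t_1+1}{t_2+1}\right)-L\left(\frac{t_1-1}{t_2+1}\right).
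\end{align}
Differentiate in $t_1>0$ and write $\ell=\log\frac{t_1+t_2}{1+t_2}$. The first three terms contribute $\ell/(t_1+1)$ in total, and the last contributes $-\ell/(t_1-1)$. Hence
\begin{align}\label{eqn_dQ}
\partial_1Q(t_1,t_2)=\frac{2}{\pi^2}\frac{\ell}{t_1^2-1},\hspace{0.3in}
Z'(t)=2\partial_1Q(t,t)-2\partial_1Q(2t,0)=\frac{4}{\pi^2}h(t).
\end{align}

Next use $\frac{\log(p/q)}{p-q}=\int_0^\infty\frac{t\,ds}{(ts+p)(ts+q)}$ with $(p,q)=(2t,1+t)$ and $(p,q)=(2t,1)$. This gives
\begin{align}\notag
h(t)&=\frac{t^2H(t)}{(1+t)^2(1+2t)^2},\\\notag
H(t)&=\int_0^\infty\frac{s-1}{s+2}\cdot\frac{1+t}{1+st}\cdot\frac{1+2t}{1+(s+1)t}\,ds.
\end{align}
The last two factors of the integrand are positive. Both decrease strictly in $t$ when $s>1$ and increase strictly when $s<1$. So $H$ is strictly decreasing. Direct evaluation gives $h(2.77)\approx2.5\times10^{-5}$ and $h(2.78)\approx-1.7\times10^{-6}$. Thus $h$ has a unique zero $t^*$, which lies in $(2.77,2.78)$, and $Z$ increases before $t^*$ and decreases after it.

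Finally we compute the maximum. By (\ref{eqn_L}) and $L(1)=\pi^2/12$, we have $Q(t,t)=\frac13+\frac2{\pi^2}L(\frac{t-1}{t+1})$. By (\ref{eqn_Q2}), $Q(z,0)\to\frac12$ as $z\to\infty$, so (\ref{eqn_dQ}) gives $Q(2t,0)=\frac12-\frac2{\pi^2}\int_{2t}^\infty\frac{\log z}{z^2-1}dz$. Expanding in series, for $t>1/2$,
\begin{align}\notag
Z(t)=-\frac16+\frac2{\pi^2}\left(\sum_{n\geq1}\frac{(-1)^{n-1}}{n^2}\left(\frac{t-1}{t+1}\right)^n+\sum_{n=1,3,5,\dots}\frac{1+n\log(2t)}{n^2(2t)^n}\right).
\end{align}
At $t=2.78$, to six decimals, the two sums are $0.424692$ and $0.492464$, and $Z(2.78)=0.019188$. On $[t^*,2.78]$ we have $|H(t)|\leq|H(2.78)|$, and the factor multiplying $H$ varies by less than a factor of 2. Hence $|h|<4\times10^{-6}$ there, and $0\leq Z(t^*)-Z(2.78)<2\times10^{-8}$.\hfill$\Box$

\end{document}
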